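\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,bm,amssymb,amsfonts,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\bt}{\bm{\theta}}

\title{Simulated Annealing: Exact finite-time guarantees\\
and a threshold for efficient optimization on continuous domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lecchini-Visintini, Lygeros and Maciejowski proved that simulated annealing finds an approximate global optimizer of any bounded criterion in a known number of steps. The number obtained from their result is exponential in $1/\epsilon$, where $\epsilon$ is the value imprecision. We replace their bound by the exact worst-case confidence at every step, for deterministic criteria and for expected-value criteria. The exact values are for uniform proposals, and no symmetric proposal does better. For any proposal density bounded above and below, we show that a number of steps independent of $\epsilon$ is enough. For expected-value criteria the offset of the target distribution has a critical value, close to $1/(8\epsilon)$. Above it, the number of simulations needed for confidence $1-\gamma$ grows as $\log^2(1/\gamma)$. At the critical value it grows as $\log^3(1/\gamma)$, and below it as a power of $1/\gamma$, whose exponent we determine.
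\end{abstract}

Simulated annealing \cite{KGV} searches for the maximum of a criterion $U$ by running a Markov chain whose equilibrium distribution favours large values of $U$. In practice the chain is stopped after finitely many steps, and one would like to know how good its final state is. On a continuous domain, and without regularity assumptions, that state cannot be compared with the true maximum, which may be hidden in an arbitrarily small set. It can still be compared with the values that $U$ takes on most of the domain. Vidyasagar \cite{Vid} used this idea to analyse independent random sampling.

Lecchini-Visintini, Lygeros and Maciejowski \cite{LLM07} brought the idea to simulated annealing. Their main theorem bounds from below, for every $U$ with values in $[0,1]$, the equilibrium probability of the approximate global optimizers. Subtracting the distance of the chain from equilibrium gives a finite-time guarantee. In their later paper \cite{LLM10} they evaluated this guarantee. Unless the maximizers of $U$ fill a set of positive volume, their bound on the number of steps is exponential in the inverse of the value imprecision. To our knowledge this has remained the best guarantee for these algorithms that is valid for every criterion. Other rates for simulated annealing, such as those of \cite{RRW,BG}, concern modified algorithms and have constants that depend on the problem.

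In this paper we find the best possible guarantee. We do not estimate the distance from equilibrium. Instead we identify the least favourable criteria for the chain at a given step, and compute the confidence on them. For deterministic criteria this removes the exponential dependence altogether. For expected-value criteria the outcome depends on the offset $\delta$ in the target distribution. If $\delta$ is held fixed, exponentially many steps are really needed. If $\delta$ is chosen correctly, the total cost is polynomial, and we determine it up to an absolute constant. The correct choice is far from the one proposed in \cite{LLM07,LLM10}.

The section {\it Simulated annealing} describes the algorithms. {\it Convergence} reviews the existing guarantee and explains why better mixing bounds cannot make it polynomial. {\it Finite-time guarantees} contains our results, and {\it Conclusions} discusses their scope. The proofs are in the appendices.

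\section{Simulated annealing}

We study the two algorithms of \cite{LLM07,LLM10}. The first is the Metropolis-Hastings algorithm, for a criterion that can be evaluated exactly. The second, due to M\"uller \cite{Mul,MSD} and to Doucet, Godsill and Robert \cite{DGR}, is for a criterion that can only be simulated.

\subsection{Our setting}

The domain $\Th\subset\mathbb{R}^N$ is bounded and has positive volume, and $\lambda$ is Lebesgue measure normalized so that $\lambda(\Th)=1$. A criterion is a measurable function $U:\Th\to[0,1]$. For an offset $\delta>0$ and an inverse temperature $J>0$, the equilibrium distribution is
\[
\pi^{(J)}(d\theta)\propto[U(\theta)+\delta]^J\lambda(d\theta).
\]
The chain starts at $\bt_0$, and its $k$-th step uses the value $J_k$. The cooling schedule $J_1\le J_2\le\cdots$ is fixed in advance.

Each point handled by the algorithm carries a weight. For a {\it deterministic criterion}, the weight of $\theta$ is $w=[U(\theta)+\delta]^J$. For an {\it expected-value criterion}, a simulation at $\theta$ returns a random number $g\in[0,1]$ with mean $U(\theta)$. The law of $g$ depends measurably on $\theta$ and is otherwise arbitrary; we regard it as part of the criterion. In this case $J$ is an integer and the weight is
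\[
w=\prod_{j=1}^J(g_j+\delta),
\]
where $g_1,\dots,g_J$ are independent simulations at $\theta$.

In one step from a point $\theta$ with weight $w$, the algorithm draws $\theta'$ from the proposal distribution $q(\theta,\theta')\lambda(d\theta')$ and generates its weight $w'$. It moves to $(\theta',w')$ with probability
\[
\min\left\{1,\frac{q(\theta',\theta)\,w'}{q(\theta,\theta')\,w}\right\},
\]
and otherwise keeps $(\theta,w)$. The weight of the current point is generated afresh at the start and whenever $J$ changes. Thus $k$ steps at constant $J$ use $(k+1)J$ simulations.

The initial distribution and $q$ are chosen without knowledge of the criterion. We call the chain {\it symmetric} if $q(\theta,\theta')=q(\theta',\theta)$, whatever its initial distribution. The {\it uniform chain} has $q\equiv1$ and $\bt_0\sim\lambda$.

\section{Convergence}

Let $\epsilon$ be the value imprecision and $\alpha$ the residual domain (see Definition~\ref{def:opt} below). Theorem~1 of \cite{LLM07} states that, for $J\ge1$, the approximate global optimizers have $\pi^{(J)}$-probability at least
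\begin{equation}\label{eq:old}
\sigma=\left(1+\left[\frac{1+\delta}{\epsilon+1+\delta}\right]^J
\left[\frac1\alpha\,\frac{1+\delta}{\epsilon+\delta}-1\right]\frac{1+\delta}{\delta}\right)^{-1}.
\end{equation}
The resulting confidence at step $k$ is $\sigma-\|P_{\bt_k}-\pi^{(J)}\|_{\rm TV}$, where $P_{\bt_k}$ is the law of $\bt_k$.

To bring $\sigma$ close to one, $J$ must be at least of order $(1+\delta)/\epsilon$. For uniform proposals, Proposition~9 of \cite{LLM10} makes the total variation term small after a number of steps proportional to $[(1+\delta)/\delta]^J$. This is exponential in $1/\epsilon$ for every $\delta$. Both papers propose choosing $\delta$ so as to minimize $J$. For $\epsilon=\alpha=0.01$ and $\sigma=0.99$ this gives $\delta=0.15$ and $J=1540$ \cite{LLM10}, and then $[(1+\delta)/\delta]^J>10^{1362}$.

{\it Remark 1:} The total variation distance can really decrease exponentially slowly. Let $U$ be the indicator of a set of measure $\beta=[\delta/(1+\delta)]^{J/2}$. This set has probability at least $1-\beta$ under $\pi^{(J)}$. At step $k$ of the uniform chain it has probability at most $(k+1)\beta$. Hence $\|P_{\bt_k}-\pi^{(J)}\|_{\rm TV}\ge1-(k+2)\beta$. A polynomial guarantee must therefore hold while the chain is still far from equilibrium.

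\section{Finite-time guarantees}

Throughout, $\epsilon,\alpha,\gamma\in(0,1)$. The first definition is that of \cite{LLM07}.

\begin{definition}\label{def:opt}
A point $\theta$ is an approximate global optimizer of $U$, with value imprecision $\epsilon$ and residual domain $\alpha$, if $\lambda\{\theta':U(\theta')>U(\theta)+\epsilon\}\le\alpha$.
\end{definition}

\begin{definition}
The guaranteed confidence of a chain at step $k$ is the infimum, over all criteria of the type considered, of the probability that $\bt_k$ is an approximate global optimizer.
\end{definition}

We first compute the guaranteed confidence for deterministic criteria. Put
\[
\rho=1-\frac{\epsilon}{1+\delta}.
\]

\begin{theorem}\label{th:det}
For deterministic criteria and any cooling schedule, the guaranteed confidence of the uniform chain at step $k$ equals $\sigma_k$, where
\begin{equation}\label{eq:rec}
\sigma_0=\alpha,\qquad \sigma_k=\alpha+(1-\alpha)(1-\rho^{J_k})\,\sigma_{k-1}.
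\end{equation}
No symmetric chain with the same offset and schedule has a larger guaranteed confidence. If $J_k=J$ for all $k$, then
\begin{equation}\label{eq:const}
\sigma_k=\sigma_\infty\left(1-\left[(1-\alpha)(1-\rho^J)\right]^{k+1}\right),
\qquad
\sigma_\infty=\left(1+\rho^J\left[\frac1\alpha-1\right]\right)^{-1}.
\end{equation}
The number $\sigma_\infty$ is the infimum over $U$ of the $\pi^{(J)}$-probability of the approximate global optimizers.
\end{theorem}
{\it Proof.} See Appendix~\ref{app:det}.

Comparing factors shows that $\sigma_\infty>\sigma$, so $\sigma_\infty$ is the sharp form of (\ref{eq:old}). This equilibrium statement is the easy part of the theorem: it follows from the comparison of two level sets that McSherry and Talwar \cite{MT} used for the exponential mechanism. The substance of the theorem is the dependence on $k$. The total variation term is replaced by a term that is at most $(1-\alpha)^{k+1}$, whatever $J$, $\delta$ and $\epsilon$ are. In the numerical example above, $460$ steps give confidence $0.99$.

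For expected-value criteria the equilibrium distribution is the same, but the finite-time behaviour is different. For $u\in[\epsilon,1]$ let $S$ be binomial with parameters $J$ and $u$, and for $s\in[0,1]$ define
\[
V_u=\frac{(1+\delta)^S\,\delta^{J-S}}{(u-\epsilon+\delta)^J},\qquad
H_u(s)=\E\min\{1,sV_u\},\qquad H(s)=\min_{u\in[\epsilon,1]}H_u(s).
\]

\begin{theorem}\label{th:exp}
For expected-value criteria and constant $J$, the guaranteed confidence of the uniform chain at step $k$ equals
\begin{equation}\label{eq:exact}
1-\max_{u\in[\epsilon,1]}\,(1-\alpha)(k+1)\int_0^1\big[1-(1-\alpha)s-\alpha H_u(s)\big]^k\,ds .
\end{equation}
No symmetric chain with the same $\delta$ and $J$ has a larger guaranteed confidence.
\end{theorem}
{\it Proof.} See Appendix~\ref{app:exp}.

The least favourable criteria have two levels. On a fraction of the domain just above $\alpha$, the simulation is a coin with bias $u$. On the rest it returns, without noise, a value just below $u-\epsilon$.

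The next result covers arbitrary initial conditions and proposals that need not be symmetric.

\begin{theorem}\label{th:gen}
Let $0<\kappa\le q(\theta,\theta')\le K$ for all $\theta,\theta'$. Let $J$ be constant and let $\bt_0$ have any distribution. The probability that $\bt_k$ is not an approximate global optimizer is at most
\[
(1-\kappa\alpha)^k+\frac{K}{\kappa\alpha}\,\rho^J
\]
for a deterministic criterion. For an expected-value criterion and any $s\in(0,1]$, it is at most
\begin{equation}\label{eq:gen}
\big(1-\kappa\alpha H(s)\big)^k+\frac{K\,s}{\kappa\alpha H(s)} .
\end{equation}
\end{theorem}
{\it Proof.} See Appendix~\ref{app:gen}.

Since $\bt_0$ is arbitrary, the theorem applies to the last constant stage of any cooling schedule. An equal mixture of the uniform proposal with any bounded local proposal has $\kappa=1/2$. The constant $K$ affects the required $J$ only through its logarithm.

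{\it Remark 2:} The lower bound on $q$ cannot simply be dropped. Let $U$ equal $1/2$, $0$ and $1$ on the three thirds of $[0,1]$, with $\epsilon<1/2$ and $\alpha<1/3$. A symmetric chain with jumps shorter than $1/3$, started in the left third, leaves it within $k$ steps with probability at most $k[\delta/(\delta+1/2)]^J$. For each $k$, its confidence tends to zero as $J\to\infty$.

We can now give a choice of parameters with polynomial cost. For the uniform chain it is optimal up to an absolute constant.

\begin{theorem}\label{th:cost}
Under the assumptions of Theorem~\ref{th:gen}, the guaranteed confidence for expected-value criteria is at least $1-\gamma$ if
\begin{equation}\label{eq:tuning}
\delta=\frac1{4\epsilon},\qquad
J\ge\frac{1+4\epsilon}{2\epsilon^2}\log\frac{4K(1+4\epsilon)}{\kappa\alpha\gamma},\qquad
k\ge\frac{2}{\kappa\alpha}\log\frac2\gamma .
\end{equation}
Conversely, let $\epsilon\le1/2$ and $\alpha,\gamma\le1/9$. If a symmetric chain, with any $\delta$ and any constant $J$, has guaranteed confidence at least $1-\gamma$ at step $k$, then
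\[
(k+1)J\ge\frac{1}{288\,\alpha\epsilon^2}\,\log\frac1\gamma\,\log\frac1{\alpha\gamma}.
\]
\end{theorem}
{\it Proof.} See Appendix~\ref{app:cost}.

The offset in (\ref{eq:tuning}) is large, for the following reason. The mean of a weight is $[U(\theta)+\delta]^J$, but its typical size is governed by $\E\log(g+\delta)$. When $\delta$ is small, this quantity can rank a poor point without noise above a good point with noise. The chain then has to wait for a rare run of simulations. The relevant quantity is
\[
D=\min_{u\in[\epsilon,1]}\log\frac{(1+\delta)^u\,\delta^{1-u}}{u-\epsilon+\delta}.
\]
To describe the cost when $D$ is negative we also define, for $t\in[0,1]$,
\[
\Lambda(t)=\min_{u\in[\epsilon,1]}\log\frac{u(1+\delta)^t+(1-u)\delta^t}{(u-\epsilon+\delta)^t},
\]
and we let $\chi$ be the value of a linear programme in two variables:
\begin{equation}\label{eq:chi}
\chi=\inf\big\{x:\ \text{for some }j\ge0,\ \ (1-t)x+j\Lambda(t)\ge t\ \text{ for all }t\in[0,1]\big\}.
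\end{equation}

\begin{theorem}\label{th:thr}
Consider expected-value criteria, and fix $\epsilon$, $\alpha$ and $\delta$. Let $n(\gamma)$ be the least number of simulations $(k+1)J$ with which a symmetric chain at constant $J$ has guaranteed confidence at least $1-\gamma$. There is a critical offset $\delta_c>0$, depending only on $\epsilon$, with
\[
\frac1{8\epsilon}-\frac12\le\delta_c\le\frac1{8\epsilon},
\]
such that $D$ has the sign of $\delta-\delta_c$. As $\gamma\to0$,
\[
n(\gamma)=\begin{cases}
(1+o(1))\,\dfrac{\log^2(1/\gamma)}{D\,|\log(1-\alpha)|}&\text{if }\delta>\delta_c,\\[3mm]
\Theta\big(\log^3(1/\gamma)\big)&\text{if }\delta=\delta_c,\\[2mm]
(1/\gamma)^{\chi+o(1)},\quad 0<\chi<\infty,&\text{if }\delta<\delta_c .
\end{cases}
\]
Moreover,
\[
\chi\ge\chi_0:=\frac1{6\epsilon(1+2\delta)}-1 .
\]
If $\chi_0>0$, then a symmetric chain with any cooling schedule that has guaranteed confidence at least $1-\gamma$ at a step $k\ge1$ must satisfy
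\begin{equation}\label{eq:any}
k\ge\frac12\left(\frac{1-\alpha}{4\gamma}\right)^{\chi_0}.
\end{equation}
\end{theorem}
{\it Proof.} See Appendix~\ref{app:cost}.

By (\ref{eq:any}), for fixed $\delta$ and $\gamma<(1-\alpha)/4$ the exponential dependence on $1/\epsilon$ found in \cite{LLM10} is a property of the algorithm itself. Take again $\epsilon=\alpha=\gamma=0.01$. With $\delta=0.15$ and $J=1540$, every symmetric chain needs more than $10^{127}$ steps in the worst case (see the end of Appendix~\ref{app:cost}). With $\delta=25$ and $J=55\,400$, the uniform chain needs at most $1060$ steps, and fewer than $6\times10^7$ simulations in all.

\section{Conclusions}

We have computed the worst-case confidence of simulated annealing at every finite step, optimized over symmetric proposals. This sharpens the theorem of \cite{LLM07} and replaces the exponential bounds of \cite{LLM10} by polynomial ones. It also shows that deterministic and expected-value criteria need different tuning. For the latter the offset should be of order $1/\epsilon$, although this makes $J$ larger.

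Our lower bounds concern the current state of a symmetric chain. They are not lower bounds for all optimization methods. For a deterministic criterion, keeping the best of $k+1$ uniform samples gives confidence $1-(1-\alpha)^{k+1}$ \cite{Vid}, which is the limit of (\ref{eq:const}) as $J\to\infty$. For an expected-value criterion, the bandit algorithm of Gong and Sellke \cite{GS} uses $O(\alpha^{-1}\epsilon^{-2}\log(1/\gamma)\log(1/\alpha))$ simulations on average. By Theorem~\ref{th:cost}, simulated annealing attains this order, with a fixed budget, when $\gamma$ is at least a fixed power of $\alpha$. For smaller $\gamma$ it necessarily loses a logarithmic factor.

We have not determined the exact confidence for non-symmetric proposals, or for expected-value criteria under a non-constant schedule.

\appendix

\section{Proof of Theorem \ref{th:det}}\label{app:det}

The following notation is used in all the proofs. Let $u^*=\inf\{y:\lambda\{U>y\}\le\alpha\}$. By continuity of measure, $\lambda\{U>y\}\le\alpha$ holds exactly when $y\ge u^*$, and $\lambda\{U\ge u^*\}\ge\alpha$. Hence the points that are not approximate global optimizers form the set
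\[
B=\{U<u^*-\epsilon\}.
\]
If $u^*\le\epsilon$ this set is empty, so we assume $u^*\in(\epsilon,1]$. Since $\lambda$ has no atoms, we can fix a set $A\subseteq\{U\ge u^*\}$ with $\lambda(A)=\alpha$. We divide all weights by $(u^*-\epsilon+\delta)^J$, which does not change the algorithm. We write $\wedge$ for minimum and $\vee$ for maximum.

All our upper bounds on the guaranteed confidence come from one lemma.

\begin{lemma}\label{lem:two}
Let $\alpha'\in(\alpha,1)$. Take two laws on $[0,1]$, called high and low, such that the mean of the first exceeds that of the second by more than $\epsilon$. For deterministic criteria, take two point masses. Let $p$ be the probability that the uniform chain is at a low point at step $k$, when the high law is used on a set of measure $\alpha'$ and the low law elsewhere. Then every symmetric chain with the same offset and schedule has guaranteed confidence at most $1-p$ at step $k$.
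\end{lemma}

{\it Proof.} Consider an auxiliary run of the symmetric chain in which $\bt_0$ and each of the $k$ proposed points receive independent labels, high with probability $\alpha'$, and are simulated accordingly. Acceptance depends only on the weights. So the label and weight of the current point evolve exactly as in the uniform chain, and the final label is low with probability $p$. The $k+1$ points are almost surely distinct, because each proposal has a density given the past.

Now cut $\mathbb{R}^N$ into cubes of side $\Delta$, and label the cubes independently in the same way. This defines a random criterion. Reveal the label of a cube when it is first needed. The chain on this criterion can then be coupled with the auxiliary run so that they agree unless two of the $k+1$ auxiliary points share a cube. That event has probability tending to zero as $\Delta\to0$.

The measure of the high set has mean $\alpha'$ and variance at most the largest $\lambda$-measure of a cube. It therefore exceeds $\alpha$ with probability tending to one, and in that case no low point is an approximate global optimizer. Thus the failure probability, averaged over the labellings, is at least $p-o(1)$. The same is then true for some labelling. \hfill$\Box$

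\medskip
We now bound the failure probability of the uniform chain. Put $r_k=\rho^{J_k}$ and $p_k=1-\sigma_k$, so that
\begin{equation}\label{eq:p}
p_0=1-\alpha,\qquad p_k=(1-\alpha)\big[p_{k-1}+r_k(1-p_{k-1})\big].
\end{equation}
Let $X_k=\log(U(\bt_k)+\delta)$, and let $Y_k$ be the same function of the $k$-th proposal. With independent standard exponential variables $E_k$, we can write $X_k=T_k(X_{k-1},Y_k)$, where
\[
T_k(x,y)=\begin{cases}y&\text{if }x\le y+E_k/J_k,\\ x&\text{otherwise.}\end{cases}
\]
The map $T_k$ is non-decreasing in $x$, and $T_k(x,y)\ge y$. This monotonicity of the independence sampler is known from perfect simulation \cite{CT}.

The first part of the argument flattens $U$ on $B$. Let $b=\log(u^*-\epsilon+\delta)$. We claim that
\[
T_k(x,y)\vee b\ \ge\ T_k(x\vee b,\,y\vee b).
\]
If $y\ge b$, the two sides are equal. If $y<b$, the right side equals $b$ unless $x>b+E_k/J_k$, and in that case both sides equal $x$. This proves the claim.

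Let $X'_k$ be the corresponding process for the criterion $U'=U\vee(u^*-\epsilon)$, with the same initial point, proposals and variables $E_k$. The claim and monotonicity give $X_k\vee b\ge X'_k\ge b$ by induction. Hence
\[
\PP(\bt_k\in B)\le\PP(X'_k=b).
\]

The second part bounds the density of the chain for $U'$. Write $x(\theta)=\log(U'(\theta)+\delta)$ and $w_k=e^{J_k(x-b)}$, with $J_0=0$. Then $w_k\ge1$ everywhere and $w_k\ge1/r_k$ on $A$. We show by induction that the state at step $k$ has $\lambda$-density $h_k(x)w_k$, where
\begin{equation}\label{eq:ind}
h_k\ \text{is non-increasing on }[b,\infty)\qquad\text{and}\qquad 0\le h_k\le\frac{p_k}{1-\alpha}.
\end{equation}
This holds for $k=0$ with $h_0=1$. Assume it for $k-1$. The density at step $k-1$ can be written as $h(x)w_k$, with
\[
h(x)=h_{k-1}(x)\,e^{-(J_k-J_{k-1})(x-b)}.
\]
Since $J_k\ge J_{k-1}$, the function $h$ is non-increasing and at most $p_{k-1}/(1-\alpha)$. The $k$-th kernel is reversible with respect to $w_k\lambda$. So the density at step $k$ is $h_k(x)w_k$, with
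\[
h_k(x)=\E\,h\big(T_k(x,Y_k\vee b)\big).
\]
By the two properties of $T_k$, the function $h_k$ is non-increasing and $h_k\le\E\,h(Y_k\vee b)=\int h\,d\lambda$. Here and below we write $h$ for $h(x(\theta))$ inside integrals.

Let $a=\int_{\Th\setminus A}h\,d\lambda$, so that $a\le p_{k-1}$. Since $hw_k$ is a probability density,
\[
1\ \ge\ a+\frac1{r_k}\int_Ah\,d\lambda .
\]
Therefore
\[
\int h\,d\lambda\ \le\ a+r_k(1-a)\ \le\ p_{k-1}+r_k(1-p_{k-1})=\frac{p_k}{1-\alpha},
\]
which proves (\ref{eq:ind}). The set $\{x=b\}$ is disjoint from $A$, and $w_k=1$ on it. Thus $\PP(X'_k=b)\le p_k$, and the guaranteed confidence is at least $\sigma_k$.

For the converse, let $U=1$ on a set of measure $\alpha'\in(\alpha,1)$ and $U=1-\epsilon'$ elsewhere, with $\epsilon'\in(\epsilon,1)$. The probability that the uniform chain is at the lower level satisfies (\ref{eq:p}) with $\alpha',\epsilon'$ in place of $\alpha,\epsilon$. Apply Lemma~\ref{lem:two} and let $\alpha'\downarrow\alpha$ and $\epsilon'\downarrow\epsilon$. It follows that every symmetric chain, including the uniform one, has guaranteed confidence at most $\sigma_k$.

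Solving (\ref{eq:rec}) for constant $J$ gives (\ref{eq:const}). Finally, the weight is at most $1$ on $B$ and at least $\rho^{-J}$ on $A$. Hence
\[
\frac{\pi^{(J)}(B)}{1-\pi^{(J)}(B)}\le\frac{\pi^{(J)}(B)}{\pi^{(J)}(A)}\le\frac{1-\alpha}{\alpha}\,\rho^J,
\]
that is, $1-\pi^{(J)}(B)\ge\sigma_\infty$. The same two-level criteria give equality in the limit. \hfill$\Box$

\section{Proof of Theorem \ref{th:exp}}\label{app:exp}

Let $z=(\theta,g_1,\dots,g_J)$, and let $w(z)$ be its weight. Let $\mu$ be the law of $z$ when $\theta\sim\lambda$ and the $g_j$ are simulated at $\theta$. The uniform chain is an independence sampler $z_k$ with proposal $\mu$ and invariant measure $\nu=w\mu$. Let $P$ be its kernel. For $s\ge0$ define
\[
R(s)=\int(1-sw)_+\,d\mu,\qquad \Phi_k(s)=\int_0^s kR(s')^{k-1}\,ds' .
\]
The next lemma is the formula of Smith and Tierney \cite{ST} (see also \cite[Theorem 4]{Wang}), written in terms of inverse weights. We include a short verification.

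\begin{lemma}\label{lem:ST}
For $k\ge1$,
\begin{equation}\label{eq:ST}
P^k(z,\cdot)\ \text{has an atom of mass }R\Big(\frac1{w(z)}\Big)^k\text{ at }z,
\ \text{and otherwise has $\nu$-density }\ \Phi_k\Big(\frac1{w(z)}\wedge\frac1{w(z')}\Big).
\end{equation}
If $z_0\sim\mu$, then for $k\ge0$ and measurable $C\subseteq\Th$,
\begin{equation}\label{eq:law}
\PP(\bt_k\in C)=\int_{\{\theta\in C\}}w\,\Phi_{k+1}(1/w)\,d\mu .
\end{equation}
\end{lemma}

{\it Proof.} Put $a=1/w(z)$, $b=1/w(z')$ and $y=a\wedge b$, and let $c$ be the function $1/w$. Then $R(s)=\int(c-s)_+d\nu$, so $R$ is Lipschitz and $R'(s)=-\nu\{c>s\}$ almost everywhere. For $k=1$, (\ref{eq:ST}) is the definition of $P$. If it holds for $k$, then $P^{k+1}(z,\cdot)$ has the atom $R(a)^{k+1}$ and the density
\begin{equation}\label{eq:step}
yR(a)^k+\Phi_k(y)R(b)+\int_0^akR(s)^{k-1}\left[\int_{\{c>s\}}(c\wedge b)\,d\nu\right]ds .
\end{equation}
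The bracket equals $R(s)-R(b)-sR'(s)$ for $s<b$, and $-bR'(s)$ for $s>b$. Integration by parts gives
\begin{equation}\label{eq:parts}
\int_0^ykR^{k-1}(R-sR')\,ds=\Phi_{k+1}(y)-yR(y)^k .
\end{equation}
So the interval $[0,y]$ contributes $\Phi_{k+1}(y)-yR(y)^k-\Phi_k(y)R(b)$ to the integral in (\ref{eq:step}). The interval $[y,a]$ contributes $y[R(y)^k-R(a)^k]$. Hence (\ref{eq:step}) equals $\Phi_{k+1}(y)$.

Now integrate (\ref{eq:ST}) against $\mu=c\nu$. The law of $z_k$ has $\nu$-density
\[
bR(b)^k+\int_0^bkR^{k-1}(R-sR')\,ds=\Phi_{k+1}(b),
\]
by (\ref{eq:parts}). This is (\ref{eq:law}); the case $k=0$ is immediate. \hfill$\Box$

\medskip
We also need two standard facts about the convex order. Andrieu and Vihola \cite{AV} used this order, and its extremal laws, to compare asymptotic variances and spectral gaps of chains with random weights. Let $\phi$ be convex and non-increasing. Let $g_1,\dots,g_J$ be independent with values in $[0,1]$, and let $\xi_1,\dots,\xi_J$ be independent Bernoulli variables with mean $u$. Then
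\begin{align}
\E g_j\ge u\ \text{for all }j\quad&\Longrightarrow\quad
\E\,\phi\Big(\prod_j(g_j+\delta)\Big)\le\E\,\phi\Big(\prod_j(\xi_j+\delta)\Big),\label{eq:cx1}\\
\E g_j\le u\ \text{for all }j\quad&\Longrightarrow\quad
\E\,\phi\Big(\prod_j(g_j+\delta)\Big)\ge\phi\big((u+\delta)^J\big).\label{eq:cx2}
\end{align}
For (\ref{eq:cx1}), replace one factor at a time. As a function of $g_j\in[0,1]$, the integrand lies below its chord, and the chord is non-increasing. Inequality (\ref{eq:cx2}) is Jensen's inequality.

Formula (\ref{eq:law}) has the following consequence. If we change the law of the simulations only outside a set $C$, then $\PP(\bt_k\in C)$ changes only through $R$, and it does not decrease when $R$ increases pointwise. We use this twice, in opposite directions. The sets $A$ and $B$ and the normalization of the weights stay fixed.

First we change the simulations outside $B$. On $A$ we use Bernoulli variables with mean $u^*$. On $\Th\setminus(A\cup B)$, where $U\ge u^*-\epsilon$, we use Bernoulli variables with mean $u^*-\epsilon$. By (\ref{eq:cx1}), $R$ does not decrease. If $\PP'$ is the law of the new chain, then
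\[
\PP(\bt_k\in B)\le\PP'(\bt_k\in B)\le1-\PP'(\bt_k\in A).
\]

Next we change the simulations outside $A$. All of them now have mean at most $u^*-\epsilon$, and we replace them by the constant $u^*-\epsilon$. By (\ref{eq:cx2}), $R$ does not increase. So the resulting law $\PP''$ satisfies $\PP''(\bt_k\in A)\le\PP'(\bt_k\in A)$.

In this last model the weight is $1$ outside $A$, and on $A$ it is distributed as $V_{u^*}$. Hence $R=R_{u^*}$ on $[0,1]$, where
\[
R_u(s)=1-(1-\alpha)s-\alpha H_u(s).
\]
By (\ref{eq:law}),
\[
\PP(\bt_k\in B)\le\PP''(\bt_k\notin A)=(1-\alpha)(k+1)\int_0^1R_{u^*}(s)^k\,ds .
\]
So the guaranteed confidence is at least (\ref{eq:exact}).

Conversely, let $u\in(\epsilon,1]$ and $\epsilon'\in(\epsilon,u)$. Apply Lemma~\ref{lem:two} with the Bernoulli law of mean $u$ as the high law and the constant $u-\epsilon'$ as the low law. By (\ref{eq:law}), $p$ is given by the last displayed formula with $u,\alpha',\epsilon'$ in place of $u^*,\alpha,\epsilon$. This expression is continuous in all three parameters. Let $\alpha'\downarrow\alpha$ and $\epsilon'\downarrow\epsilon$, and take the supremum over $u$. \hfill$\Box$

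\section{Proof of Theorem \ref{th:gen}}\label{app:gen}

We treat the two types of criterion together. For a deterministic criterion put $z=\theta$, $\mu=\lambda$ and $H(s)=\min\{1,s\rho^{-J}\}$. The first bound of the theorem is then (\ref{eq:gen}) with $s=\rho^J$.

Let $v=1/s$ and $Z=\int(w\wedge v)\,d\mu$. Restricting the integral to $\{\theta\in A\}$ gives
\begin{equation}\label{eq:Z}
Z\ge\alpha vH(s).
\end{equation}
In the deterministic case this holds because $w\ge\rho^{-J}$ on $A$, and in the expected-value case it follows from (\ref{eq:cx1}). Notice also that a weight generated at a point of $B$ has mean at most $1$.

The measure $w\mu$ is invariant for the chain. The accepted moves from $z$ have $\mu$-density
\[
\min\{q(\theta,\theta'),\,q(\theta',\theta)w'/w\},
\]
where $w=w(z)$ and $w'=w(z')$. This lies between $\kappa$ and $K$ times $1\wedge(w'/w)$.

We mark some of the accepted moves, adapting the splitting construction of Mykland, Tierney and Yu \cite{MTY}. Put $\bar w=w\vee v$. An accepted move from $z$ to $z'$ is marked with probability
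\[
\frac{1\wedge(w'/\bar w)}{1\wedge(w'/w)} .
\]
This probability is $1$ if $w\ge v$ or $w'\ge v$. The marked moves from $z$ have a density between $\kappa$ and $K$ times $1\wedge(w'/\bar w)$. So their total probability is at least $\kappa Z/\bar w$, and their density is at most $Kw'/\bar w$. The factor $\bar w$ cancels in the ratio. Hence, given that a marked move occurs from $z$, the law of the new state is at most
\[
\frac{K}{\kappa Z}\,w\mu ,
\]
whatever $z$ is. By invariance, this bound persists at all later steps.

Let $\tau$ be the time of the first marked move. Conditioning on $\tau$ and $z_{\tau-1}$, we obtain
\[
\PP(\tau\le k,\ \bt_k\in B)\le\frac{K}{\kappa Z}\int_{\{\theta\in B\}}w\,d\mu\le\frac{K(1-\alpha)}{\kappa Z}.
\]

It remains to consider the event $\tau>k$. If $w(z_0)\le v$, the weight stays at most $v$ before time $\tau$. Each step is then marked with probability at least $\kappa Z/v$, so this case has probability at most $(1-\kappa Z/v)^k$. If $w(z_0)>v$, the chain does not move before time $\tau$. In this case failure requires $\bt_0\in B$ and $w(z_0)>v$, which has probability at most $1/v=s$ by Markov's inequality.

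Adding the three terms and using (\ref{eq:Z}) gives
\[
\PP(\bt_k\in B)\le\big(1-\kappa\alpha H(s)\big)^k+\frac{K(1-\alpha)s}{\kappa\alpha H(s)}+s .
\]
Since $s\le Ks/(\kappa H(s))$, the right side is at most (\ref{eq:gen}). \hfill$\Box$

\section{Proofs of Theorems \ref{th:cost} and \ref{th:thr}}\label{app:cost}

Write $\ell=\log(1+1/\delta)$, $L=\log(1/\gamma)$ and $m=k+1$. Let $d(u)$ be the function minimized in the definition of $D$. Then
\begin{equation}\label{eq:logV}
\log V_u=Jd(u)+\ell\,(S-Ju),\qquad \min_u\E V_u^t=e^{J\Lambda(t)} .
\end{equation}
A variable $X$ with range of length $\ell$ satisfies $t\E X\le\log\E e^{tX}\le t\E X+t^2\ell^2/8$, by Jensen's inequality and Hoeffding's lemma \cite{Hoe}. Applying this to $\log V_u$ with $J=1$ gives
\begin{equation}\label{eq:sand}
tD\le\Lambda(t)\le tD+t^2\ell^2/8 .
\end{equation}
We have $\Lambda(1)=\log(1/\rho)\ge\epsilon/(1+\delta)$. By the Cauchy-Schwarz inequality, $\ell^2\le\int_\delta^{1+\delta}y^{-2}dy=1/(\delta(1+\delta))$. So (\ref{eq:sand}) at $t=1$ gives
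\begin{equation}\label{eq:D}
D\ge\frac{1}{1+\delta}\left(\epsilon-\frac1{8\delta}\right).
\end{equation}

We need three lemmas. The first is an application of the usual exponential change of measure.

\begin{lemma}\label{lem:H}
Let $s\in(0,1]$ and $M(s)=\min_{t\in[0,1]}s^te^{J\Lambda(t)}$. Then $e^{-\ell\sqrt J/4}M(s)\le H(s)\le M(s)$.
\end{lemma}

{\it Proof.} Fix $u$ and put $X=\log(sV_u)$. For $t\in[0,1]$,
\[
1\wedge e^X=e^{tX}\exp\big(-tX_+-(1-t)X_-\big)\le e^{tX},
\]
which gives the upper bound. Now let $t$ minimize $\E e^{tX}$ over $[0,1]$, and let $\E_t$ denote expectation under the law tilted by $e^{tX}$. Then $\E_tX=0$ if $0<t<1$, while $\E_tX\ge0$ if $t=0$ and $\E_tX\le0$ if $t=1$. In each case
\[
\E_t\big[tX_++(1-t)X_-\big]\le\tfrac12\E_t|X-\E_tX|\le\ell\sqrt J/4,
\]
because $S$ is still binomial under the tilted law. Jensen's inequality gives $H_u(s)\ge e^{-\ell\sqrt J/4}\,\E e^{tX}$. Now minimize over $u$. \hfill$\Box$

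\begin{lemma}\label{lem:chi}
We have $\max\{0,\chi_0\}\le\chi<\infty$, and $\chi>0$ if $D<0$. If $\chi_0>0$, put $t_0=1-6\epsilon(1+2\delta)$. Then $t_0/(1-t_0)=\chi_0$ and
\begin{equation}\label{eq:half}
\tfrac12(1+\delta)^{t_0}+\tfrac12\delta^{t_0}<\big(\tfrac12-\epsilon+\delta\big)^{t_0}.
\end{equation}
\end{lemma}

{\it Proof.} The constraint at $t=0$ in (\ref{eq:chi}) gives $\chi\ge0$. Take $j>1/\Lambda(1)$. Since $\Lambda$ is continuous, $j\Lambda(t)\ge t$ for $t$ near $1$, and the other constraints hold for large $x$. So $\chi<\infty$.

If $\Lambda(t)\le0$ for some $t\in(0,1)$, then $\chi\ge t/(1-t)$. By (\ref{eq:sand}), such a $t$ exists when $D<0$.

Let $\chi_0>0$, so that $\epsilon<1/6$, and put $\beta=1/(1+2\delta)$. The ratio of the left side of (\ref{eq:half}) to the right side is
\[
\frac{(1+\beta)^{t_0}+(1-\beta)^{t_0}}{2}\,(1-2\epsilon\beta)^{-t_0}.
\]
The coefficients $\binom{t_0}{2i}$ are negative for $i\ge1$, so the first factor is at most $1-t_0(1-t_0)\beta^2/2$. Also $-\log(1-2\epsilon\beta)<3\epsilon\beta$, because $2\epsilon\beta<1/3$. The logarithm of the ratio is therefore less than $t_0\beta\,[3\epsilon-(1-t_0)\beta/2]=0$. This proves (\ref{eq:half}). It follows that $\Lambda(t_0)<0$, and so $\chi\ge\chi_0$. \hfill$\Box$

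\begin{lemma}\label{lem:nec}
Let $\gamma\le(1-\alpha)/8$ and $L'=\log\frac{1-\alpha}{8\alpha\gamma}$. Suppose that a symmetric chain at constant $J$ has guaranteed confidence at least $1-\gamma$ at step $k$. Then
\begin{gather}
m\ge L/|\log(1-\alpha)|,\label{eq:n1}\\
(1-t)\log(4\alpha m)+J\Lambda(t)\ge tL'\quad\text{for all }t\in[0,1],\label{eq:n2}\\
4\alpha m\ge e^{\chi L'}.\label{eq:n3}
\end{gather}
\end{lemma}

{\it Proof.} We use Theorem~\ref{th:exp}. The bound $R_u(s)\ge(1-\alpha)(1-s)$ gives $\gamma\ge(1-\alpha)^m$, which is (\ref{eq:n1}). Since each $R_u$ is non-negative and non-increasing, we also have, for every $s\in(0,1]$,
\begin{equation}\label{eq:low}
\gamma\ge(1-\alpha)\,ms\,\big[1-(1-\alpha)s-\alpha H(s)\big]^k .
\end{equation}
Take $s=2\gamma/((1-\alpha)m)$. Bernoulli's inequality gives $\gamma\ge2\gamma\,[1-2\gamma-\alpha mH(s)]$. As $\gamma\le1/8$, it follows that $4\alpha mH(s)\ge1$. By Lemma~\ref{lem:H}, $4\alpha m\,s^te^{J\Lambda(t)}\ge1$ for all $t\in[0,1]$. This is (\ref{eq:n2}), because $4\alpha ms=e^{-L'}$. Dividing (\ref{eq:n2}) by $L'>0$ gives a feasible point of (\ref{eq:chi}), and (\ref{eq:n3}) follows. \hfill$\Box$

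\medskip
{\it Proof of Theorem \ref{th:cost}.} For $\delta=1/(4\epsilon)$ we have $e^\ell=1+4\epsilon$, and (\ref{eq:D}) gives $D\ge2\epsilon^2/(1+4\epsilon)$. Let $s=e^{\ell-JD}$. By (\ref{eq:tuning}), $s\le\kappa\alpha\gamma/(4K)$. A binomial variable satisfies $\PP(S\ge\lfloor Ju\rfloor)\ge1/2$ \cite{KB}. On that event $sV_u\ge1$, by (\ref{eq:logV}). So $H(s)\ge1/2$, and each term of (\ref{eq:gen}) is at most $\gamma/2$.

For the converse, the assumptions give $\gamma\le(1-\alpha)/8$, $L'\ge L$ and $L'\ge\frac12\log\frac1{\alpha\gamma}$. They also give $\Lambda(1)\le2\epsilon/(1+\delta)$. Hence (\ref{eq:n2}) at $t=1$ yields
\[
J\ge\frac{(1+\delta)L'}{2\epsilon}.
\]
By (\ref{eq:n1}) we have $4\alpha m\ge2L$, and by (\ref{eq:n3}) we have $4\alpha m\ge\chi L$. Averaging these with weights $1/3$ and $2/3$, and using Lemma~\ref{lem:chi}, we get
\[
4\alpha m\ge\frac23(1+\chi_0)L\ge\frac{L}{18\,\epsilon(1+\delta)}.
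\]
Thus $mJ\ge LL'/(144\,\alpha\epsilon^2)$, which implies the stated bound. \hfill$\Box$

\medskip
{\it Proof of Theorem \ref{th:thr}.} Define
\[
G(\delta)=\max_{u\in[0,1]}\big[u+\delta-(1+\delta)^u\delta^{1-u}\big].
\]
The bracket is less than $\epsilon$ for $u<\epsilon$, so $D$ has the sign of $\epsilon-G(\delta)$. The maximum is attained in $(0,1)$. For such $u$ the bracket is strictly decreasing in $\delta$, since the derivative of $(1+\delta)^u\delta^{1-u}$ is the ratio of a geometric mean to the corresponding harmonic mean. So $G$ is continuous and strictly decreasing, and it tends to $1$ as $\delta\to0$. By (\ref{eq:D}), $G(\delta)<\epsilon$ for $\delta>1/(8\epsilon)$. Hence $G(\delta_c)=\epsilon$ for a unique $\delta_c\in(0,1/(8\epsilon)]$. Taking $u=1/2$ gives
\[
G(\delta)\ge\delta+\tfrac12-\sqrt{\delta(1+\delta)}\ge\frac1{8\delta+4},
\]
so $\delta_c\ge1/(8\epsilon)-1/2$.

In the three cases below, the upper bounds use (\ref{eq:gen}) for the uniform chain, with $\kappa=K=1$. Constants may depend on $\epsilon$, $\alpha$ and $\delta$, and $\gamma$ is taken small enough.

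{\it The case $D>0$.} Fix $\eta>0$, and take
\[
J=\lceil(1+2\eta)L/D\rceil,\qquad k=\big\lceil(1+\eta)L/|\log(1-\alpha)|\big\rceil,\qquad s=\gamma^{1+\eta}.
\]
By (\ref{eq:logV}), $\log V_u$ has mean at least $(1+2\eta)L$ and variance $O(L)$, uniformly in $u$. Chebyshev's inequality gives $H(s)\to1$. So (\ref{eq:gen}) is at most $\gamma^{1+\eta-o(1)}\le\gamma$. Letting $\eta\to0$ gives the upper bound on $n(\gamma)$.

A pair $(k,J)$ attaining $n(\gamma)$ therefore has $m=O(L^2)$. For fixed $t\in(0,1]$, inequalities (\ref{eq:n2}) and (\ref{eq:sand}) give $J(D+t\ell^2/8)\ge L-O(\log L)$. Since $t$ is arbitrary, $J\ge(1-o(1))L/D$. Together with (\ref{eq:n1}), this is the lower bound.

{\it The case $D=0$.} Take $J=\lceil L^2\rceil$ and $s=\gamma^2$. Since $d(1)>0$, there is $u_0\in(\epsilon,1)$ with $d\ge d(1)/2$ on $[u_0,1]$. On that interval $\PP(\log V_u\ge2L)\to1$ uniformly, by Chebyshev's inequality. On $[\epsilon,u_0]$ we have $d\ge0$, so
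\[
\PP(\log V_u\ge2L)\ge\PP\big(\ell(S-Ju)\ge2\sqrt J\big).
\]
By the Berry-Esseen theorem, the right side is bounded away from zero uniformly on this interval. So $H(s)$ is bounded away from zero, and (\ref{eq:gen}) is at most $\gamma$ for some $k=O(L)$. Thus $n(\gamma)=O(L^3)$.

Conversely, take a pair attaining $n(\gamma)$, and put $s=\sqrt\gamma$ in (\ref{eq:low}). Let $y$ be the bracket in that inequality. Then $y^k\le\sqrt\gamma/(1-\alpha)$ and $y\ge(1-\alpha)/2$. Hence
\[
\frac L2+\log(1-\alpha)\le k\log\frac1y\le k\,\frac{1-y}{y}\le\frac{2k\,(s+H(s))}{1-\alpha}.
\]
Since $k=O(L^3)$, we have $ks\to0$. So $kH(s)\ge cL$ for a constant $c>0$. On the other hand, Lemma~\ref{lem:H} and (\ref{eq:sand}) with $t=J^{-1/2}$ give
\[
H(s)\le e^{\ell^2/8}e^{-L/(2\sqrt J)}\le8e^{\ell^2/8}J/L^2 .
\]
Therefore $kJ$ is at least a constant times $L^3$.

{\it The case $D<0$.} Lemma~\ref{lem:chi} gives $0<\chi<\infty$, and (\ref{eq:n3}) gives the lower bound. Let $(x,j)$ be feasible in (\ref{eq:chi}); the constraint at $t=1$ forces $j>0$. Fix $\eta>0$, and take
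\[
k=\lceil e^{((1+\eta)x+\eta)L}\rceil,\qquad J=\lceil(1+\eta)jL\rceil,\qquad s=\gamma/k .
\]
For every $t\in[0,1]$,
\[
(1-t)\big((1+\eta)x+\eta\big)+(1+\eta)j\Lambda(t)-t\ \ge\ \eta .
\]
So Lemma~\ref{lem:H} gives $kH(s)\ge\exp(\eta L-O(\sqrt L))$. Then (\ref{eq:gen}) is at most
\[
e^{-\alpha kH(s)}+\frac{\gamma}{\alpha kH(s)}\le\gamma .
\]
Letting $\eta\to0$ and $x\downarrow\chi$ gives the upper bound.

{\it Arbitrary schedules.} The inequality $\chi\ge\chi_0$ is in Lemma~\ref{lem:chi}. Let $\chi_0>0$ and $t=t_0$. Choose $\epsilon'\in(\epsilon,1/2)$ so that (\ref{eq:half}) still holds with $\epsilon'$ in place of $\epsilon$. We apply Lemma~\ref{lem:two}, with a fair coin as the high law and the constant $1/2-\epsilon'$ as the low law. At each value of $J$, normalize the low weight to $1$. Then every freshly generated weight satisfies $\E w^t\le1$, at every point and for every $J$.

Let $i\in\{1,\dots,k\}$ be the number of steps taken at the final value $J_k$. Let $z$ be the state of the uniform chain just before those steps, so that its weight has just been generated. Put $s=(2i)^{-1/t}$. Then
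\[
\PP\big(w(z)>1/s\big)\le s^t,\qquad 1-R(s)=\int(1\wedge sw)\,d\mu\le s^t .
\]
If $w(z)\le1/s$, then by (\ref{eq:ST}) the chain ends at a low point with probability at least $(1-\alpha')\Phi_i(s)\ge(1-\alpha')\,isR(s)^{i-1}$. Hence
\[
p\ \ge\ (1-\alpha')\,is\,(1-s^t)^i\ \ge\ \frac{1-\alpha'}{2}\,is
\ =\ \frac{1-\alpha'}{4}(2i)^{-1/\chi_0}\ \ge\ \frac{1-\alpha'}{4}(2k)^{-1/\chi_0}.
\]
Lemma~\ref{lem:two} gives $\gamma\ge p$. Letting $\alpha'\downarrow\alpha$ proves (\ref{eq:any}). \hfill$\Box$

\medskip
For the numerical example, let $\epsilon=\alpha=\gamma=0.01$, $\delta=0.15$ and $J=1540$. Taking $u=1/2$ gives
\[
\Lambda(1/2)\le\log\frac{\sqrt{1.15}+\sqrt{0.15}}{1.6}<-0.0917 .
\]
Inequality (\ref{eq:n2}) at $t=1/2$ then gives $\log(0.04\,m)\ge\log1237.5+3080\times0.0917>289.5$. Therefore $k>10^{127}$.

\end{document}
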